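# Clustering with the Fermat Distance: a Sharp Threshold for the Power and Bayes Optimality under Small Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the powers $d>1$ for which exact $K$-medoids with the sample Fermat distance succeeds, for data on a manifold of dimension $D\ge 2$ with a smooth bi-Lipschitz chart. For a fixed density with regular super-exponential tails, such as a deformed Gaussian mixture, it is consistent if and only if $d\le D+1$. For larger $d$, all clusters but one have polylogarithmic size. We then consider $K$ disjoint compact connected shapes, blurred by a common vanishing Gaussian noise and then deformed. When the sample size exceeds the inverse Bayes risk by a power, there is an explicit critical value $d_c$. Below it the clustering error is $1+o(1)$ times the Bayes risk, and above it a positive fraction of the sample is misclassified.

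## 1 Introduction

A learned distance is useful to the extent that the task performed with it succeeds. Sapienza et al. (2018) proposed to join two data points by the cheapest chain of data points, where a step of length $\ell$ costs $\ell^d$. They used this $d$-distance, now called the sample Fermat distance, as the input of $K$-medoids. On a Gaussian mixture wrapped on a Swiss roll, it outperformed Isomap for $d$ in a bounded window. They left open how to choose $d$, and how such a criterion could reveal the dimension of the data.

The distance itself is well understood when the density is bounded below. It converges to a weighted geodesic distance, Hwang et al. (2016); Groisman et al. (2022), as a consequence of the theory of Euclidean first-passage percolation, Howard & Newman (1997; 2001).

Less is known about the clusters. Groisman et al. (2026) prove consistency of $K$-means with learned metrics, including the Fermat distance on compact manifolds. This puts no upper limit on $d$, and does not compare the limiting clusters with true labels. Chazal et al. (2023) give a lower bound on $d$ that makes clustering feasible. They attribute the failure for large $d$ to the growing variability of the distance, but obtain no threshold.

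Two other lines of work are related. For Euclidean $K$-means with heavy-tailed data, outliers can capture centers, Blanchard et al. (2025). For undeformed Gaussian mixtures, Lloyd's algorithm and spectral clustering attain the optimal error exponent, Lu & Zhou (2016); Löffler et al. (2021), in higher dimension and with far smaller samples than ours.

We locate the upper end of the window exactly, in two models. Beyond it, a medoid gains more by serving the sparsest part of the sample than by separating two clusters. For a fixed light-tailed density the threshold is $D+1$, so it reveals the dimension. For connected shapes with a common small Gaussian noise and a large sample, we also show that inside the window $K$-medoids attains the Bayes risk itself, including its leading constant. It does so without labels, and without knowing the shapes, the deformation or the noise level.

## 2 $K$-medoids with the $d$-distance

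Let $D\ge2$, and let $\Omega$ be $\mathbb R^D$ or a compact convex subset with non-empty interior. Let $\varphi:\Omega\to\mathbb R^P$ be bi-Lipschitz, with uniformly continuous derivative. We observe $\varphi(Z_1),\dots,\varphi(Z_N)$, where the $Z_i$ are i.i.d. with density $g$ on $\Omega$.

We identify $z$ with $\varphi(z)$ and write $\ell(x,y)=\|\varphi(x)-\varphi(y)\|$. The density of the data on $\mathcal M=\varphi(\Omega)$ is $f=g/J$, where $J=\det(\varphi'^{\top}\varphi')^{1/2}$.

Fix $d>1$ and put $\alpha=(d-1)/D$. A *path* is a sequence $x_0,\dots,x_n$ of sample points, and its *cost* is $\sum_i\ell(x_i,x_{i+1})^d$. The $d$-distance $\mathcal D_N(z,z')$ is the least cost of a path between the sample points nearest to $z$ and to $z'$. Its macroscopic counterpart is

$$\mathcal D_f(z,z')=\inf_\Gamma\int_\Gamma f^{-\alpha},$$

where $\Gamma$ runs over the rectifiable curves in $\mathcal M$ from $z$ to $z'$.

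Fix $K\ge2$ and $0<q\le1$, and put $\beta=\alpha q$. The *medoids* are a set $A$ of $K$ sample points that minimizes

$$\sum_{i=1}^N\min_{m\in A}\mathcal D_N(Z_i,m)^q. \tag{1}$$

Each sample point belongs to the *cluster* of a nearest medoid. Ties are broken by any rule that depends only on the data. The procedure of Sapienza et al. (2018) corresponds to $q=1$. The choice $q=1/d$ gives the normalization of Little et al. (2022).

### 2.1 Fixed density

In the first model $\Omega=\mathbb R^D$ and $g$ is a fixed positive $C^1$ density. We assume that for some $\kappa>1$ and $c,C>0$,

$$|\nabla\log g(z)|\le C(1+|z|)^{\kappa-1},\qquad \langle z,\nabla\log g(z)\rangle\le C-c|z|^\kappa. \tag{2}$$

Every finite mixture of non-degenerate Gaussians satisfies (2) with $\kappa=2$. The population objective is

$$F(A)=\int\Big(\min_{a\in A}\mathcal D_f(z,a)^q-\mathcal D_f(z,0)^q\Big)g(z)\,dz .$$

The subtracted term does not depend on $A$ and makes the integrand bounded.

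### 2.2 Small noise

In the second model, $S_1,\dots,S_K$ are disjoint compact connected subsets of the interior of $\Omega$. Each $S_k$ is the support of a probability measure $\nu_k$. No regularity is assumed, so they may be points, rings, solid bodies or fractals.

Draw a label $Y$ with $\mathbb P(Y=k)=\pi_k>0$, a point $W\sim\nu_Y$, and an independent standard Gaussian vector $\xi$. Put $Z=W+\sigma\xi$, and condition $(Y,Z)$ on $Z\in\Omega$. Then $g=\sum_kg_k$, where $g_k$ is the density of $Z$ on the event $Y=k$. The observed clusters may be far from Gaussian and have different spreads, because of $\varphi$.

Let $\mathrm{Err}_N$ be the fraction of misclassified sample points, under the best matching of clusters with labels. The Bayes risk is

$$R^*=\int\big(g-\max_kg_k\big).$$

It is the error of the best classifier that knows the whole model. We let $N\to\infty$ and $\sigma\to0$, with

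$$\sigma^2\log N\to\rho\in(0,\infty].$$

Define

$$V_k(z)=\tfrac12\operatorname{dist}(z,S_k)^2,\qquad V=\min_kV_k,\qquad h_{jk}=\tfrac18\operatorname{dist}(S_j,S_k)^2,\qquad h_B=\min_{j\ne k}h_{jk}.$$

We will see that $\sigma^2\log R^*\to-h_B$. Finally, put

$$\bar\rho=\min\Big(\rho,\ \sup_\Omega V\Big),\qquad d_c=1+\frac{D}{q\,(1-h_B/\bar\rho)}, \tag{3}$$

with $d_c=\infty$ if $\bar\rho\le h_B$. Let $h_*=(1-1/\beta)\bar\rho$ if $\beta>1$, and $h_*=0$ otherwise.

## 3 Clustering properties

We write w.h.p. for "with probability tending to one".

**Theorem 3.1.** *Consider the model of Section 2.1.*

1. *Let $d\le1+D/q$. Then $F$ has minimizers among the sets of $K$ points, and the Hausdorff distance from the set of medoids to the family of minimizers tends to zero in probability. For some $c>0$, w.h.p. every cluster has at least $cN$ points.*
2. *Let $d>1+D/q$. Then, for some $C$, w.h.p. all clusters but one have at most $(\log N)^C$ points.*

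Applying the theorem to $d=2,\dots,D+2$ gives an estimator of the dimension.

**Corollary 3.1.** *In the model of Section 2.1, take $K=2$ and $q=1$. Let $\hat d$ be the least integer $d\ge2$ for which a cluster has fewer than $\sqrt N$ points. Then $D=\hat d-2$ w.h.p.*

**Theorem 3.2.** *Consider the model of Section 2.2.*

1. *If $\rho<h_B$, then $\mathrm{Err}_N=0$ w.h.p., for every $d>1$.*
2. *If $\rho>h_B$ and $1<d<d_c$, then*
$$\frac{\mathrm{Err}_N}{R^*}\longrightarrow1\qquad\text{in probability.}$$
3. *If $\rho>h_B$ and $d>d_c$, then $\mathrm{Err}_N\ge\frac15\min_k\pi_k$ w.h.p. Suppose in addition that $h_*$ differs from every $h_{jk}$. Link two labels when $h_{jk}<h_*$, and call the connected classes groups. Then there are fewer than $K$ groups. W.h.p., up to $o(N)$ points, each group forms one cluster, and the other clusters have $o(N)$ points.*

For $\Omega=\mathbb R^D$, $q=1$ and $\rho>h_B$, the threshold is

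$$d_c=1+D\lim\frac{\log N}{\log(NR^*)} .$$

It decreases to $D+1$ as $\rho$ grows. Hence, for a fixed $d>D+1$, enlarging the sample can turn an optimal clustering into a wrong one.

The idea behind the threshold is the following. Crossing the valley between two clusters costs about $(NR^*)^{-\alpha}$, so merging them adds about $N(NR^*)^{-\beta}$ to (1). An isolated point in the tail contributes about one. The medoids move to the tail when the second quantity is the larger.

Optimality comes from a symmetry. Near the Bayes boundary, the density across the valley is asymptotically a hyperbolic cosine centered on that boundary, whatever the shapes are. The distance from a point of the valley to a medoid is dominated by the cost of leaving the valley. At this scale $\varphi$ is linear, and it multiplies the costs of the two exits by the same factor.

## 4 Conclusions

In both models $d\le D+1$ is a safe choice for $q=1$, apart from one borderline case that we do not treat ($d=D+1$ and $\bar\rho=\infty$ in the second model) and the borderline sample size $\rho=h_B$. In the first model no larger power is safe. The restriction disappears if $K$-medoids is run on $\mathcal D_N^{1/d}$, since $q=1/d$ gives $d<1+D/q$ for every $d$.

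The results concern exact minimizers of (1), in fixed dimension. Theorem 3.2 leaves out $\rho=h_B$ and $d=d_c$, and its constant $1$ uses that all classes have the same noise before the deformation.

# Supplementary Material

## A Swiss roll and rings

The Swiss roll data of Sapienza et al. (2018) belong to the model of Section 2.2. There $\Omega=[0,1]^2$, and the shapes are the four points of $\{0.3,0.7\}^2$. Hence $h_B=0.02$ and $\sup V=0.09$. For $q=1$ and $\rho\ge0.09$, formula (3) gives $d_c=25/7\approx3.57$. The best ranges that they report end at $2.2$ or $3.2$, depending on the index. Their experiment has a fixed noise level and uses a local search, so the comparison is only indicative.

Two concentric circles with uniform measures and $\varphi$ the identity also belong to the model. For $d=1$ the clusters are separated by a line, and the error stays bounded away from zero. The condition $d>1$ in Theorem 3.2 is therefore necessary.

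## B Comparison with the macroscopic distance

The constants $c,C$ do not depend on $N$ or $\sigma$. Balls and $|\cdot|$ refer to $\mathbb R^D$. We write $\Delta=\mathcal D_N^q$, which satisfies the triangle inequality.

Estimates that hold w.h.p. have deterministic $o(1)$ terms. Once they are established, we may argue along an arbitrary sequence of samples that satisfy them.

### B.1 Poisson point processes

Let $\mathbb X$ be a Poisson process of intensity one in $\mathbb R^D$, and let $\mathcal D_{\mathbb X}$ be its $d$-distance for the Euclidean norm. We use the following consequence of the concentration bound of Howard and Newman.

**Proposition B.1** (Howard & Newman (1997); Howard & Newman (2001), Theorem 2.2). *There is $\mu\in(0,\infty)$ such that, for every $\delta>0$ and suitable $c,C>0$,*
$$\mathbb P\big(|\mathcal D_{\mathbb X}(0,x)-\mu|x||>\delta|x|\big)\le Ce^{-|x|^c}\qquad\text{for all }x.$$

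**Lemma B.1.** *For $0<\delta<\mu/10$, the following hold with probability at least $1-Ce^{-n^c}$.*

1. *Every point of $B(0,n)$ is within $n^{1/(2d)}$ of $\mathbb X$.*
2. *$|\mathcal D_{\mathbb X}(x,y)-\mu|x-y||\le\delta n$ for all $x,y\in B(0,n)$.*
3. *Optimal paths between points of $B(0,n/10)$ stay in $B(0,n)$.*

*Proof.* Item 1 is a union bound. Given item 1, moving an endpoint by $O(1)$ changes $\mathcal D_{\mathbb X}$ by $O(\sqrt n)$. So it suffices to prove item 2 for lattice points. Apply Proposition B.1 to all pairs at distance at least $\delta'n$, with $\delta'$ small. For closer pairs, use the triangle inequality through a third point.

The paths in item 3 cost at most $\mu n/5+\delta n$. A path from $B(0,n/10)$ that leaves $B(0,n)$ either visits $B(0,n)\setminus B(0,n/2)$ or has a step of length at least $n/2$. For large $n$, in both cases it costs at least $2\mu n/5-\delta n$, which is more. $\square$

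### B.2 $N$ points with a slowly varying density

The next argument is the localization of Hwang et al. (2016) and Groisman et al. (2022). We need a version in which $g$ may depend on $N$ and is not bounded below.

Let $Q\subset\Omega$ be compact, $r\to0$ and $\lambda_0>0$, all depending on $N$. Assume that $\log g$ oscillates by $o(1)$ on $\Omega\cap B(z,2r)$, uniformly in $z\in Q$. Assume also that, for some fixed $\gamma>0$,

$$\lambda_0r^D\ge(\operatorname{diam}Q/r)^\gamma\to\infty. \tag{4}$$

Put

$$\lambda=\max(Ng,\lambda_0),\qquad \mathcal L(\Gamma)=\mu\int_\Gamma(\lambda/J)^{-\alpha},$$

where arc length is measured in $\mathcal M$.

**Proposition B.2.** *W.h.p. the following hold uniformly.*

*(a) Let $x_0,\dots,x_n$ be a path with $x_0,\dots,x_{n-1}\in Q$. Its cost is at least $(1-o(1))\mathcal L(\Gamma)$ for some polygonal curve $\Gamma$, with vertices among the $x_i$, from $x_0$ to a point within $r$ of $x_n$. Its cost is also at least*
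$$c\,(|x_n-x_0|-r)\min_{i<n}\lambda(x_i)^{-\alpha}. \tag{5}$$

*(b) Let $\Gamma\subset Q\cap\{Ng\ge\lambda_0\}$ be a rectifiable curve from $z$ to $z'$, at distance at least $2r$ from $\partial\Omega$. Then*
$$\mathcal D_N(z,z')\le(1+o(1))\mathcal L(\Gamma)+Cr\lambda(z')^{-\alpha}.$$

*(c) For $z\in Q$, the ball $B(z,r)$ contains at most $C\lambda(z)r^D$ sample points. It contains at least $c\lambda(z)r^D$ if $Ng(z)\ge\lambda_0$ and $B(z,2r)\subset\Omega$.*

*Proof.* W.h.p. the sample lies between two Poisson processes of intensities $(1\pm N^{-1/3})Ng$. Take a $\theta r$-net of $Q$, where $\theta$ is a small constant that depends on $\varphi$.

Let $z$ be a point of the net. In $B(z,r)$ we have $\ell(x,y)=(1+o(1))\|\varphi'(z)(x-y)\|$, and the sample is contained in a homogeneous Poisson process of intensity $(1+o(1))\lambda(z)$. If this ball lies in $\Omega$ and meets $\{Ng\ge\lambda_0\}$, the sample also contains there a process of intensity $(1-o(1))\lambda(z)$.

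A linear change of variables makes $\|\varphi'(z)\cdot\|$ Euclidean and divides the intensities by $J(z)$. After scaling, Lemma B.1 applies with $n\asymp r\lambda(z)^{1/D}$. We choose $n$ and $\theta$ so that $B(0,n)$ corresponds to a subset of $B(z,r)$, and $B(0,n/10)$ to a superset of $B(z,3\theta r)$. By (4), w.h.p. the conclusions of the lemma hold at all points of the net, with $\delta\to0$ slowly. Poisson tail bounds and the same union bound give (c).

For (a), cut the path each time it reaches distance $\theta r$ from the previous cut point, and let $\Gamma$ join the cut points. Let $x,y$ be consecutive cut points. If $|x-y|\le2\theta r$, Lemma B.1(2) bounds the cost of this piece below by $(1-o(1))\mathcal L([x,y])$, which is at least $c|x-y|\lambda(x)^{-\alpha}$. Otherwise its last step has length at least $|x-y|/2$. That step costs at least

$$cr^{d-1}|x-y|=c(\lambda_0r^D)^\alpha\lambda_0^{-\alpha}|x-y|,$$

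which exceeds both quantities. Summing over the pieces proves (a).

For (b), cut $\Gamma$ in the same way. By Lemma B.1(1), the sample point nearest to a cut point is joined to the smaller homogeneous process by one step of cost $o(r\lambda^{-\alpha})$. By items 2 and 3, the distance between consecutive cut points is at most $(1+o(1))\mathcal L(\text{piece})+o(r\lambda^{-\alpha})$. Every piece but the last has $\mathcal L\ge cr\lambda^{-\alpha}$, and (b) follows. $\square$

### B.3 Exchanging a medoid

Let $n(m)$ be the size of the cluster of a medoid $m$.

**Lemma B.2.** *Let $z$ and $L\to\infty$ depend on $N$. Suppose that $Ng(z)\ge L^{3D+1}$, that $B(z,1/L)\subset\Omega$, and that $|\nabla\log g|\le CL$ on this ball. Then w.h.p. any two medoids $m\ne m'$ satisfy*
$$n(m')\,\Delta(m,m')\ge c\,(Ng(z))^{1-\beta}L^{-3D-2}.$$

*Proof.* Apply Proposition B.2 with $Q=\bar B(z,2KL^{-2})$, $r=L^{-3}$ and $\lambda_0=Ng(z)/2$. On $Q$ we have $\lambda=(1+o(1))Ng(z)$.

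Removing $m'$ increases (1) by at most $n(m')\Delta(m,m')$. The set $Q$ contains $K$ disjoint balls of radius $L^{-2}$, and one of them, $B(z',L^{-2})$, contains no remaining medoid. There are at least $c\lambda r^D$ sample points in $B(z',r)$. Their mutual $d$-distances are at most $Cr\lambda^{-\alpha}$, by (b). Their $d$-distances to the remaining medoids are at least $cL^{-2}\lambda^{-\alpha}$, by (5).

Making one of them a medoid therefore decreases (1) by at least $c\lambda r^D(L^{-2}\lambda^{-\alpha})^q$. By optimality, this decrease is at most the previous increase. $\square$

**Lemma B.3.** *Let $o$ be a sample point and $m$ a medoid nearest to $o$. Let $\mathcal C$ be a non-empty set of sample points with $\Delta(\cdot,o)\le b$. If the cluster of $m$ has at most $\#\mathcal C/2$ points outside $\mathcal C$, then $\Delta(m,o)\le4b$.*

*Proof.* Put $u=\Delta(m,o)$ and replace $m$ by $o$. The term of each point of $\mathcal C$ in (1) was at least $u-b$ and becomes at most $b$. The other terms from the cluster of $m$ increase by at most $u$, and the rest do not increase. Optimality gives $u-2b\le u/2$. $\square$

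## C Fixed density: proof of Theorem 3.1

By (2), $e^{-C(1+|z|^\kappa)}\le g(z)\le Ce^{-c|z|^\kappa}$. So w.h.p. the sample lies in $Q=\bar B(0,C(\log N)^{1/\kappa})$. Since $Q$ has volume $o((\log N)^D)$, w.h.p. every sample point also satisfies $Ng\ge(\log N)^{-D}$. Put

$$\varepsilon=(\log N)^{-(\kappa-1)/\kappa},\qquad\zeta=\frac1{4(d-1)},\qquad r=\varepsilon^{1+\zeta},\qquad\lambda_0=\varepsilon^{-D(1+2\zeta)}.$$

Then $|\nabla\log g|\le C/\varepsilon$ near $Q$, and $\lambda_0r^D=\varepsilon^{-D\zeta}$. Hence Proposition B.2 applies. Note that $\lambda_0^{-\alpha}=\varepsilon^{d-1/2}$.

**Lemma C.1.** *W.h.p., $N^\alpha\mathcal D_N\to\mu\mathcal D_f$ uniformly on compact sets, and all sample points $x,y$ satisfy*
$$N^\alpha\mathcal D_N(x,y)\ge c(|x-y|-r), \tag{6}$$
$$\mathcal D_N(x,0)\le\big(C(1+|x|)^{1-\kappa}+o(1)\big)\lambda(x)^{-\alpha}. \tag{7}$$

*Proof.* Since $\lambda\le CN$, (5) gives (6). For the same reason, curves of bounded $N^\alpha\mathcal L$ that start in a compact set stay in a compact set, where eventually $\lambda=Ng$. The convergence then follows from Proposition B.2(a) and (b).

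Suppose that $Ng(x)\ge\lambda_0$, and apply (b) to the segment from $x$ to $0$. Outside a fixed ball, $\log g$ increases along this segment at rate at least $c|z|^{\kappa-1}$ at the point $z$. Integrating gives (7).

Suppose now that $Ng(x)<\lambda_0$. As long as $Ng<\lambda_0$ along the segment, we have $|z|^\kappa\ge c\log N$, so the rate is at least $c/\varepsilon$. The segment thus reaches a point with $Ng=\lambda_0$ within distance $C\varepsilon\log\log N$. By (c), the sample point nearest to it is within $Cr$ of it. The step from $x$ to that sample point costs at most $(C\varepsilon\log\log N)^d=o(\lambda_0^{-\alpha})$. From there we continue as before. $\square$

The next lemma shows that a remote medoid is useless up to and including the threshold. The reason is that its cluster becomes exponentially sparse away from it.

**Lemma C.2.** *Let $\beta\le1$, and assume the conclusions of Proposition B.2 and Lemma C.1. If $m=m_N$ are sample points with $|m|\to\infty$, then*
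$$\sum_i\big(\Delta(Z_i,0)-\Delta(Z_i,m)\big)_+=o(N^{1-\beta}).$$

*Proof.* Put $T=\mathcal D_N(m,0)$, so that $N^\alpha T\to\infty$ by (6). Let $U$ be the set of sample points $y$ with $\mathcal D_N(y,m)\le\mathcal D_N(y,0)$. The sum is at most $T^q\,\#U$.

For $y\in U$ we have $T\le2\mathcal D_N(y,0)$. By (7), this forces $\min_{y\in U}|y|\to\infty$. Using (7) again, there is $\delta=\delta_N\to0$ such that

$$u(y):=T+\mathcal D_N(m,y)\le3\mathcal D_N(y,0)\le\delta\lambda(y)^{-\alpha},\qquad y\in U. \tag{8}$$

Fix $x\in U$ and an optimal path from $m$ to $x$. Every point $y$ of this path is in $U$, because

$$\mathcal D_N(y,m)=\mathcal D_N(x,m)-\mathcal D_N(x,y)\le\mathcal D_N(x,0)-\mathcal D_N(x,y)\le\mathcal D_N(y,0).$$

The function $u$ increases along the path. The steps have length $o(1)$, since the total cost is at most $\lambda_0^{-\alpha}$.

If $y$ precedes $y'$ and $|y-y'|\ge1$, then (5) and (8) give $u(y')-u(y)\ge cu(y)/\delta\ge u(y)$. So $u$ doubles at least $(|x-m|-1)/2$ times between $m$ and $x$. By (8),

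$$\lambda(x)\le C(\delta/T)^{1/\alpha}\,2^{-|x-m|/(2\alpha)},\qquad x\in U.$$

Cover $Q$ by balls of radius $r$ with bounded overlap, and sum the bound of Proposition B.2(c) over those that meet $U$. This gives $\#U\le C(\delta/T)^{1/\alpha}$. Since $q\le1/\alpha$ and $T\ge N^{-\alpha}$,

$$T^q\,\#U\le C\delta^{1/\alpha}T^{q-1/\alpha}\le C\delta^{1/\alpha}N^{1-\beta}.\qquad\square$$

*Proof of Theorem 3.1(1).* Here $\beta\le1$. We follow the compactness scheme of Pollard (1981). Take a sequence of samples that satisfy the estimates above and whose empirical measures converge weakly to $g$. The set $A_N$ of medoids minimizes

$$F_N(A)=\mu^{-q}N^{\beta-1}\sum_i\Big(\min_{m\in A}\Delta(Z_i,m)-\Delta(Z_i,0)\Big).$$

For fixed $A$, the summands multiplied by $N^\beta$ are bounded and converge locally uniformly. Hence $F_N(A)\to F(A)$, and $\limsup F_N(A_N)\le\inf F$.

Pass to a subsequence along which each medoid converges or tends to infinity. Let $A_0$ be the set of finite limits, and fix a ball $B$. On $B$, the summands of $F_N(A_N)$ multiplied by $\mu^{-q}N^\beta$ converge uniformly to the integrand of $F(A_0)$, by Lemma C.1. If $A_0$ is empty, they tend to $+\infty$.

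Outside $B$, the bounded medoids lower $F_N$ by at most $C\int_{B^c}g+o(1)$, by the triangle inequality. The other medoids lower it by $o(1)$, by Lemma C.2. Letting $B$ grow, we find that $A_0\neq\emptyset$ and $F(A_0)\le\inf F$.

Adding a new point to a set strictly decreases $F$, since $g>0$. So $A_0$ has $K$ points and is a minimizer. Each of its points has a neighborhood whose sample points eventually all lie in the corresponding cluster. As the sequence of samples was arbitrary, both assertions follow. $\square$

*Proof of Theorem 3.1(2).* Here $\beta>1$. Apply Lemma B.2 with $L=\log N$ and a point $z$ such that $Ng(z)=L^{3D+1}$. W.h.p., distinct medoids satisfy

$$n(m')\Delta(m,m')\ge(\log N)^{-C}. \tag{9}$$

Put $b=N^{-\beta}\log N$. By (7), all but $o(N)$ sample points satisfy $\Delta(\cdot,0)\le b$. By Lemma B.3, some medoid $m$ has $\Delta(m,0)\le4b$.

Let $m'$ be another medoid and put $u=\Delta(m,m')$. By (9) and $\beta>1$, we have $u/b\to\infty$. Each $x$ in the cluster of $m'$ satisfies $\Delta(x,m)\ge u/2$, and hence $\Delta(x,0)\ge u/3$. Then (7) and Proposition B.2(c) give

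$$n(m')(u/3)^{1/\beta}\le\sum_i\mathcal D_N(Z_i,0)^{1/\alpha}\le C\sum_i\frac1{\lambda(Z_i)}\le C(\log N)^D.$$

Together with (9), this bounds $n(m')^{1-1/\beta}$ by a power of $\log N$. $\square$

## D Small noise: proof of Theorem 3.2

### D.1 Costs at exponential scale

Write $t_k(z)=\operatorname{dist}(z,S_k)$. For each $\eta>0$, compactness gives $\inf_{w\in S_k}\nu_k(B(w,\eta))>0$. Hence, on $\Omega$ and for small $\sigma$,

$$c_\eta\,e^{-(t_k+\eta)^2/2\sigma^2}\le g_k\le C\sigma^{-D}e^{-V_k/\sigma^2}. \tag{10}$$

In particular $\sigma^2\log g_k\to-V_k$ locally uniformly. Differentiating under the integral gives Tweedie's formula,

$$\sigma^2\nabla\log g_k(z)=\mathbb E[W\mid Z=z,Y=k]-z, \tag{11}$$

so that $|\nabla\log g_k|\le C(1+|z|)/\sigma^2$. Also, $\log g_k+|z|^2/2\sigma^2$ is convex, being the logarithm of a Laplace transform.

Since $V_Y(Z)\le\sigma^2|\xi|^2/2$, for each $h>0$ we have

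$$\mathbb P(V_Y(Z)\ge h)\le e^{-(h-o(1))/\sigma^2}. \tag{12}$$

The nearest-shape rule errs only if $V_Y(Z)\ge h_B$, which bounds $R^*$ above. Applying (10) near the midpoint of a closest pair of points of different shapes bounds it below. Together these give $\sigma^2\log R^*\to-h_B$.

Fix points $w_k\in S_k$. Since $S_k$ is compact and connected, each of its points is joined to $w_k$ by a polygonal curve of length at most $C_\eta$ in the $\eta$-neighborhood of $S_k$. We measure costs with

$$\tau(h)=N^{-\alpha}e^{\alpha h/\sigma^2}.$$

**Lemma D.1.** *Let $h>0$.*

*(a) Let $0<h'<h$ and $A>0$. For $N$ large and all $z$ with $V_k(z)\le h'$,*
$$\mathbb P\big(\mathcal D_N(Z_1,w_k)>\tau(h)\mid Z_1=z\big)\le e^{-A/\sigma^2}.$$

*(b) W.h.p., all but $o(N)$ of the points with label $k$ satisfy $\mathcal D_N(\cdot,w_k)\le\tau(h)$.*

*(c) If $d\ne d_c$ and $h>h_*$, then w.h.p. each $w_k$ is at $d$-distance at most $\tau(h)$ from a medoid.*

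*Proof.* Fix a small $\eta>0$ and put $\lambda_z=Ne^{-(t_k(z)+3\eta)^2/2\sigma^2}$. We first show that, for every $p>0$,

$$\mathbb E\big[\mathcal D_N(Z_1,w_k)^p\mid Z_1=z\big]^{1/p}\le C_{\eta,p}(1+|z|)^{d+1}\min(1,\lambda_z^{-\alpha}). \tag{13}$$

If $\lambda_z\le1$, a single step suffices. Otherwise, join $z$ to a nearest point of $S_k$ by a segment, and continue to $w_k$ as above. By (10), $Ng\ge c_\eta\lambda_z$ within distance $\eta$ of this curve.

Mark at most $C_\eta(1+|z|)/s$ points along the curve, at spacing at most $s=\lambda_z^{-1/D}$. The distance $R$ from a mark to the sample is at most $C(1+|z|)$. It also satisfies $\mathbb P(R>t)\le e^{-c_\eta(t/s)^D}$ for $t\le\eta$. So each $L^p$ norm of $R$ is at most $C_{\eta,p}(1+|z|)s$. The path through the sample points nearest to the marks gives (13), by the inequalities of Minkowski and Jensen.

Item (a) follows from Markov's inequality, with $\eta$ small and $p$ large. Item (b) follows from (a) and (12).

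For (c), put $t=\min_kt_k$. For $0<b\le\beta$, (10) and (13) give

$$\mathbb E\min_k\Delta(Z_1,w_k)\le C_\eta\sigma^{-D}N^{-b}\int_\Omega(1+|z|)^C\exp\Big(\frac{b(t+3\eta)^2-t^2}{2\sigma^2}\Big)dz .$$

As $\eta$ is arbitrary, the left side is at most $N^{-b}e^{o(1/\sigma^2)}$ when $b<1$. There are three cases.

- If $\beta<1$, take $b=\beta$.
- If $\beta\ge1$ and $\bar\rho=\rho<\infty$, take $b<1$ close to $1$.
- If $\beta\ge1$ and $\bar\rho=\sup V<\infty$, take $b=\beta$. The bound is then $N^{-\beta}e^{((\beta-1)\bar\rho+o(1))/\sigma^2}$.

The hypotheses exclude the case $\beta\ge1$, $\bar\rho=\infty$. So for $h_*<h'<h$ the expectation is $o(\tau(h')^q)$, and w.h.p. the minimum of (1) is at most $N\tau(h')^q$. By (b), at least $cN$ points are within $\tau(h')$ of $w_k$. One of them is therefore within $C\tau(h')$ of a medoid. $\square$

From now on, Proposition B.2 is used with

$$r=\sigma^3,\qquad\lambda_0=Ne^{-H/\sigma^2},\qquad Q=\{z\in\Omega:V(z)\le H\},$$

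where $H<\rho$ is a fixed level above those under consideration. Its hypotheses follow from (11) and $\lambda_0\ge e^{c/\sigma^2}$.

**Lemma D.2.** *Let $0<h<h'<\rho$. W.h.p. the following hold.*

*(a) A path of cost at most $\tau(h)$ has steps shorter than $\sigma^3$. If it meets $\{V\le h\}$, it stays in $\{V<h'\}$.*

*(b) If $h_{jk}<h$, then $\mathcal D_N(w_j,w_k)\le\tau(h)$.*

*Proof.* The bound on the steps holds because $\tau(h)\le e^{-c/\sigma^2}$. Put $h''=(h+h')/2$. A path with such steps that meets both $\{V\le h\}$ and $\{V\ge h'\}$ has a portion in $\{h''\le V\le h'\}$ whose endpoints are at distance at least $c$. By (5) and (10), this portion costs at least $\tau(h''-o(1))>\tau(h)$.

For (b), follow a small neighborhood of $S_j$, a shortest segment from $S_j$ to $S_k$, and a small neighborhood of $S_k$. On this curve $V\le h_{jk}$. Now apply Proposition B.2(b). $\square$

### D.2 The valley between two shapes

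Let $a=\sqrt{2h_B}$, which is half the least distance between two shapes.

**Lemma D.3.** *Let $j\ne k$, and let $y=y_N$ satisfy $V_j(y),V_k(y)\le h_B+o(1)$. Then there is a unit vector $e$ such that $y-ae$ and $y+ae$ are within $o(1)$ of $S_k$ and $S_j$ respectively. At all points within $o(1)$ of $y$,*
$$\sigma^2\nabla\log g_k=-ae+o(1),\qquad\sigma^2\nabla\log g_j=ae+o(1).$$
*At these points $V_j$ and $V_k$ equal $h_B+o(1)$, and $V_i\ge3h_B-o(1)$ for $i\ne j,k$.*

*Proof.* Let $p\in S_k$ and $p'\in S_j$ be within $a+o(1)$ of $y$. Since $|p-p'|\ge2a$, both distances equal $a+o(1)$, and

$$|p+p'-2y|^2=2|p-y|^2+2|p'-y|^2-|p-p'|^2=o(1).$$

So for one unit vector $e$, all such $p$ equal $y-ae+o(1)$ and all such $p'$ equal $y+ae+o(1)$.

By the lower bound in (10), the law of $W$ given $Z=z$ and $Y=k$ concentrates on the points within $t_k(z)+o(1)$ of $z$, uniformly in $z$. The same holds for $j$, and (11) gives the gradients.

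A point of a third shape is at distance at least $2a$ from both $p$ and $p'$. Its distance to their midpoint is therefore at least $\sqrt3\,a-o(1)$. $\square$

### D.3 Below the threshold

*Proof of Theorem 3.2(2).* The condition $d<d_c$ gives $h_*<h_B$.

**Step 1: one medoid for each shape.** Fix $h_*<h_1<h_2<h_B$. By Lemma D.1(c), there are medoids $m_k$ with

$$\mathcal D_N(m_k,w_k)\le\tau(h_1). \tag{14}$$

The sets $\{V_k\le h_2\}$ are at positive distance from each other. By Lemma D.2(a), $V_k(m_k)<h_2$. So $m_1,\dots,m_K$ are distinct, and they are all the medoids.

**Step 2: discarding a few points.** For small $\eta>0$, call a sample point *bad* if its $d$-distance to every $w_k$ exceeds $\tau(h_B+\eta)$. By (12) at the level $h_B+\eta/2$ and Lemma D.1(a), the expected number of bad points is $o(NR^*)$.

The optimal path from any other point to its medoid costs at most $\tau(h_B+2\eta)$. By Lemma D.2(a), it has steps shorter than $\sigma^3$ and stays in $\{V<h_B+3\eta\}$. These statements hold for every small fixed $\eta$, so they hold for some $\eta=\eta_N\to0$.

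**Step 3: the assignment is almost the Bayes rule.** Fix $0<\delta<1$ and put

$$U_j=\{g_j\ge e^{-\delta}\max_ig_i\}.$$

We claim that, for $N$ large, every point $x$ of the cluster of $m_j$ that is not bad lies in $U_j$.

Suppose not. Since $m_j\in U_j$, the optimal path from $x$ to $m_j$ has a last point $y\ne m_j$ outside $U_j$. Let $k$ maximize $g_k(y)$. The medoid $m_j$ is nearest to $x$, so it is also nearest to $y$:

$$\mathcal D_N(y,m_j)\le\mathcal D_N(y,m_k). \tag{15}$$

The next point of the path is in $U_j$ and within $\sigma^3$ of $y$. By (11), $g_k(y)/g_j(y)=e^{\delta+o(1)}$. Since $V(y)\le h_B+o(1)$, (10) shows that Lemma D.3 applies.

Write $z=y+\sigma^2v$ and $s=\langle v,e\rangle$. Uniformly for bounded $v$,

$$\frac{g_j(z)}{g_k(z)}=e^{2as-\delta+o(1)},\qquad g(z)=(2+o(1))\,g_k(y)e^{-\delta/2}\cosh(as-\delta/2). \tag{16}$$

Let $v_0$ minimize $\|\varphi'(y)v\|$ subject to $\langle v,e\rangle=1$, and call the minimum $\omega$. Then $\|\varphi'(y)v\|\ge\omega|\langle v,e\rangle|$ for all $v$. Both $\omega$ and $|v_0|$ are bounded above and below. Put

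$$\psi(s)=\cosh(as-\delta/2)^{-\alpha},\qquad\Lambda=\mu\,\omega\,\sigma^2\Big(\frac{2Ng_k(y)e^{-\delta/2}}{J(y)}\Big)^{-\alpha}.$$

By (10), $\Lambda=\tau(h_B+o(1))$. The function $\psi$ is symmetric about $\delta/2a>0$, so

$$I_-:=\int_{-\infty}^0\psi\ <\ I_+:=\int_0^\infty\psi .$$

Fix a large $M$, and then a much larger $M'$.

*The way to $m_j$.* The path from $y$ to $m_j$ leaves the region $\{s<M,\ |v|<M'\}$, since $V(m_j)<h_2$. After $y$ it stays in $U_j$. By (16), it satisfies $s\ge-o(1)$ until it leaves the region.

Apply Proposition B.2(a) to this portion. If it leaves through $s=M$, it costs at least $\Lambda(\int_0^M\psi-o(1))$. If it leaves through $|v|=M'$, it costs at least $c\Lambda M'\min_{[-1,M]}\psi$, which is larger by the choice of $M'$. Thus

$$\mathcal D_N(y,m_j)\ge\Lambda\Big(\int_0^M\psi-o(1)\Big). \tag{17}$$

*The way to $m_k$.* We use a curve in three parts. The first is the segment from $y$ to $y'=y-\sigma^2Mv_0$. By (16), it has $\mathcal L\le\Lambda(I_-+o(1))$.

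The second is the segment from $y'$ to $y'-ae$. Lemma D.3 and the convexity of $\log g_k+|z|^2/2\sigma^2$ give, for $0\le t\le a$,

$$\log\frac{g_k(y'-te)}{g_k(y')}\ge\frac{(a-o(1))t-t^2/2}{\sigma^2}\ge\frac{at}{3\sigma^2}.$$

Moreover $g_k(y')=g_k(y)e^{aM+o(1)}$. So this segment has $\mathcal L\le C\Lambda e^{-\alpha aM}$, with $C$ independent of $M$.

The third part goes to $w_k$ within a small neighborhood of $S_k$, and has $\mathcal L\le\tau(h_B/2)=o(\Lambda)$. The whole curve stays near the convex hull of the shapes, and hence away from $\partial\Omega$. By Proposition B.2(b) and (14),

$$\mathcal D_N(y,m_k)\le\Lambda\big(I_-+Ce^{-\alpha aM}+o(1)\big). \tag{18}$$

For $M$ large, (17) and (18) contradict (15). This proves the claim.

**Step 4: counting the errors.** Put $p_k=g_k/g$. If $x\in U_j$ and $k\ne j$ maximizes $p_k(x)$, then

$$1-p_j\le1-p_k+(e^\delta-1)p_j\le e^\delta(1-p_k).$$

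Hence $1-p_j\le e^\delta(1-\max_kp_k)$ on $U_j$. Put $\Sigma=\sum_i(1-\max_kp_k(Z_i))$. Since $NR^*\to\infty$, Chebyshev's inequality gives $\Sigma/(NR^*)\to1$ in probability.

Given the positions, the clusters are determined and the labels are independent. For each matching of clusters with labels, the number of errors is then a sum of independent Bernoulli variables with mean at least $\Sigma$. For the matching $m_k\mapsto k$, Steps 2 and 3 bound the mean by $e^\delta\Sigma+o(NR^*)$. Chebyshev's inequality gives

$$1-o(1)\le\mathrm{Err}_N/R^*\le e^\delta+o(1)\qquad\text{w.h.p.}$$

As $\delta$ is arbitrary, the proof is complete. $\square$

### D.4 Above the threshold

*Proof of Theorem 3.2(3).* Now $\beta>1$ and $h_*>h_B$. Put $L=\min(\log N,\ \sup V/\sigma^2)$, so that $\sigma^2L\to\bar\rho$ and $\sigma^{-2}\le CL$. For small fixed $\gamma>0$, choose $z$ away from $\partial\Omega$ with $V(z)=(1-\gamma)\sigma^2L$.

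By (10) and (11), $\log g(z)=-(1-\gamma+o(1))L$, and $|\nabla\log g|\le CL$ near $z$. So Lemma B.2 applies. Using $n(m')\le N$, it gives

$$\Delta(m,m')\ge N^{-\beta}e^{(\beta-1)(1-\gamma-o(1))L}.$$

Since $\gamma$ is arbitrary, for every $h<h_*$ we have w.h.p.

$$\mathcal D_N(m,m')\ge\tau(h)\qquad\text{for all medoids }m\ne m'. \tag{19}$$

Choose $h_1<h_*$ larger than every $h_{jk}$ that is below $h_*$. Call a point with label $k$ *central* if $\mathcal D_N(\cdot,w_k)\le\tau(h_1)$. By Lemma D.1(b), all but $o(N)$ points are central. By Lemma D.2(b), the central points of one group are within $C\tau(h_1)$ of each other.

Suppose that $\mathrm{Err}_N<\frac15\min_k\pi_k$. Let $\mathcal C_k$ be the set of central points with label $k$ in the cluster matched to $k$. This cluster has at most $\#\mathcal C_k/2$ other points. By Lemma B.3 with $o\in\mathcal C_k$, its medoid is within $C\tau(h_1)$ of $w_k$. For a pair with $h_{jk}=h_B$, two medoids are then within $C\tau(h_1)$ of each other. This contradicts (19) for $h_1<h<h_*$, and proves the first assertion.

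Assume now that $h_*$ differs from every $h_{jk}$. There are fewer than $K$ groups because $h_B<h_*$. For each group $G$, choose a central point $o_G$ and a medoid $m_G$ nearest to it.

If there are several groups, then $h_*$ is finite and $h_*<\rho$. Choose $h_*<h_2<h_3<h_4<\rho$, with $h_4$ below every $h_{jk}$ between different groups. The sets $\{V_k\le h_4\}$ of different groups are at positive distance. By Lemma D.2(a), central points of different groups are therefore at $d$-distance at least $\tau(h_3)/2$. By Lemma D.1(c), every central point is within $C\tau(h_2)$ of a medoid. So the cluster of $m_G$ contains no central point of another group.

In all cases, the cluster of $m_G$ has $o(N)$ points other than central points of $G$. Lemma B.3 gives $\mathcal D_N(m_G,o_G)\le C\tau(h_1)$. By (19), every other medoid is much farther from $o_G$. Hence all central points of $G$ belong to the cluster of $m_G$, and the remaining clusters contain no central point. $\square$

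### D.5 Small samples

*Proof of Theorem 3.2(1).* By (12), w.h.p. every point with label $k$ has $V_k\le\rho+o(1)$. Since $\rho<h_B$, points with different labels are at distance at least $c$. A path between them contains a step that changes label, so their $d$-distance is also bounded below.

Fix $h<\rho$ close to $\rho$. By (10), w.h.p. every point with label $k$ is within $C(\rho-h)+o(1)$ of a sample point with $V_k\le h$. By Lemma D.1(a) with $A>\rho$, w.h.p. all such sample points are at $d$-distance $o(1)$ from $w_k$. Letting $h\uparrow\rho$, we find that each class has $d$-diameter $o(1)$.

A set with one medoid in each class therefore gives the value $o(N)$ in (1), while any other set gives at least $cN$. So each class contains one medoid, and every point is assigned to the medoid of its class. $\square$
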